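# Monte Carlo for improper targets with expanding samplers: a ratio ergodic theorem and a central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ratio estimator of an integral against an improper distribution $\pi$ requires a recurrent chain, and natural samplers for $\pi$ are often transient. We study a single inhomogeneous chain whose $n$th step is reversible for a measure $\pi_n$, where $\pi_n$ increases to $\pi$. We assume that the Dirichlet forms increase with $n$, as they do for Metropolis and random scan Gibbs steps, and that local Poincaré inequalities hold with arbitrary constants. No rate of mixing is assumed. If the chain is recurrent and starts from a density, we prove that the ratio estimator is consistent in probability for all integrable functions. For bounded, locally supported functions it is strongly consistent and satisfies a central limit theorem with random normalization and an explicit variance. These conclusions hold for every such sampler whenever the reciprocals of the total masses of the $\pi_n$ have infinite sum, and this condition cannot be weakened. Almost sure convergence can fail for a bounded integrable function.

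**AMS subject classifications:** Primary 65C05, 60F05; secondary 60J05.

**Keywords and phrases:** Dirichlet form, improper posterior, inhomogeneous Markov chain, MCMC, ratio limit theorem, vague prior.

## 1. Introduction

Consider a $\sigma$-finite measure $\pi$ on a space $S$, possibly of infinite mass, and write $\pi(f)=\int_S f\,d\pi$. We wish to estimate $\pi(f)/\pi(g)$ by simulation. When $\pi(g)$ is known, this amounts to estimating $\pi(f)$. Athreya and Roy [2] showed that time averages are useless when $\pi(S)=\infty$, and proposed the ratio $\sum f(X_t)/\sum g(X_t)$ along a regenerative sequence. For a Harris recurrent chain, its consistency is the classical ratio ergodic theorem [14, Theorem 17.3.2]. Normal approximations for excursion lengths with regularly varying tails appear in [3, 8, 10].

Recurrence is a serious restriction. For Lebesgue measure on $\mathbb R^d$ with $d\ge3$, the random walk sampler is transient. The algorithms of [2] avoid this difficulty by enumerating $\mathbb Z^d$ along a line, or by importance sampling from a fixed probability distribution. Another familiar response to impropriety is to keep the sampler and truncate the space [4], or to use a vague proper prior. A fixed approximation of this kind changes the target.

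This suggests relaxing the approximation during the run. Choose measures $\pi_n\uparrow\pi$, and at time $n$ make one step of the sampler for $\pi_n$. Does the output estimate integrals against $\pi$, how accurately, and how fast may $\pi_n$ grow? The process has no iid excursions and no stationary version. Limit theorems for inhomogeneous and adaptive chains, such as [16, 17], require quantitative mixing bounds for the successive kernels. One might therefore expect the schedule to depend on their mixing times.

In this paper we show that it need not. We consider reversible samplers with increasing Dirichlet forms and a qualitative local irreducibility property. For these, the condition
$$\sum_{n}\frac1{\pi_n(S)}=\infty \tag{1.1}$$
gives a ratio ergodic theorem, in probability, for all integrable functions. For bounded, locally supported functions it also gives a strong law and a central limit theorem at deterministic times. Condition (1.1) is needed even when one can draw independently and exactly from each $\pi_n$. More generally, the limit theorems hold whenever such a sampler is recurrent.

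The closest earlier work concerns recurrence of walks on growing graphs. Dembo, Huang and Sidoravicius [5] obtained a test of the form (1.1) for certain domains in $\mathbb Z^d$, and [12] gives a related test under a comparison hypothesis. Li and Park [13] proved the conjectures of [1, 5] on preservation of recurrence and transience under increasing conductances. Moumeni [15] treats increasing conductances and growing domains through energy estimates for the backward equation. Our contribution is the limit theory for occupation sums, on general state spaces. We know of no earlier ratio ergodic theorem or central limit theorem for this class of chains.

Section 2 states the results, and Section 3 gives algorithms and examples. Section 4 contains concluding remarks. Appendix A develops an energy identity, Appendix B proves the theorems, and Appendix C supplies three technical lemmas.

## 2. Convergence results for expanding samplers

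All sets and functions are measurable. If the kernel $P_n$ is reversible for $\pi_n$, its Dirichlet form is
$$\mathcal E_n(h)=\frac12\iint (h(x)-h(y))^2\,\pi_n(dx)P_n(x,dy).$$

**Definition 1.** A deterministic sequence $(\pi_n,P_n)_{n\ge0}$ is an *expanding sampler* for $\pi$ if the following hold.

- **(E1)** $\pi_n=w_n\pi$, where $0\le w_n\uparrow1$ pointwise and $\pi_0\ne0$, and $P_n$ is reversible for $\pi_n$.
- **(E2)** $\mathcal E_n(h)\le\mathcal E_{n+1}(h)$ for every $n$ and every bounded $h$.
- **(E3)** There are sets $B_j\uparrow S$ with $0<\pi(B_j)<\infty$ such that, for each $j$, some $s$ and $C<\infty$ satisfy $\inf_{B_j}w_s>0$ and
$$\iint_{B_j\times B_j}(h(x)-h(y))^2\,\pi(dx)\pi(dy)\le C\,\mathcal E_s(h)\quad\text{for all bounded }h.$$

The associated chain moves from $X_n$ to $X_{n+1}$ according to $P_n$. **The law of $X_0$ is always assumed absolutely continuous with respect to $\pi_0$.** A function is *local* if it is bounded and vanishes outside some $B_j$. The sampler is *recurrent* if, for some such initial law, some $B_j$ is visited infinitely often with positive probability.

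There is no restriction on how $s$ and $C$ depend on $j$, and no $P_n$ needs to have a spectral gap. Without recurrence, sums of local functions along the chain are eventually constant.

**Example 1 (Metropolis steps).** Let $Q$ be reversible for $\pi$. Propose $y$ from $Q(x,\cdot)$ and accept it with probability $\min\{1,w_n(y)/w_n(x)\}$. Off the diagonal,
$$\pi_n(dx)P_n(x,dy)=\min\{w_n(x),w_n(y)\}\,\pi(dx)Q(x,dy),$$
so (E2) holds. If $S$ is countable and $Q$ is irreducible, (E3) holds with finite sets $B_j$.

On $\mathbb R^d$, suppose that $\pi$ has a positive continuous density and that $Q$ is a random walk Metropolis kernel whose symmetric increment density is bounded away from zero near the origin. Suppose also that on each cube some $w_n$ is bounded away from zero. Then (E3) holds for cubes. Indeed, put $x_i=x+(i/m)(y-x)$ with $m$ large, and use
$$(h(x)-h(y))^2\le m\sum_{i=1}^m(h(x_{i-1})-h(x_i))^2 .$$
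Each map $(x,y)\mapsto(x_{i-1},x_i)$ is linear with Jacobian $m^{-d}$, so integration gives (E3).

**Example 2 (Gibbs steps).** Let $S$ be a finite product of open intervals and let each $\pi_n$ be finite. Choose coordinate $i$ with fixed probability $p_i>0$ and redraw it from its conditional distribution under $\pi_n$. Then
$$\mathcal E_n(h)=\sum_i p_i\inf_{h_i}\int(h-h_i)^2d\pi_n,$$
where $h_i$ ranges over bounded functions not depending on coordinate $i$. Thus (E2) holds, even though individual transition densities may decrease. Suppose that $\pi$ has a positive continuous density, and that on each compact box some $w_n$ is bounded away from zero. Then (E3) follows from the Efron–Stein inequality [6] for the uniform law on a box.

**Example 3 (exact sampling).** Let each $\pi_n$ be finite and $P_n(x,\cdot)=\pi_n/\pi_n(S)$. Then $\mathcal E_n(h)=\inf_{c\in\mathbb R}\int(h-c)^2d\pi_n$, which gives (E2). For (E3), take sets $C_j\uparrow S$ of finite measure, put $B_j=C_j\cap\{w_j\ge1/2\}$, and omit any initial null sets.

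For $f,g\in L^1(\pi)$ with $\pi(g)\ne0$, define
$$\Lambda_n(f)=\sum_{t=0}^n\frac{f(X_t)}{w_t(X_t)},\qquad \hat R_n=\frac{\Lambda_n(f)}{\Lambda_n(g)},\qquad R=\frac{\pi(f)}{\pi(g)}.$$
An estimator with zero denominator is set to zero. When the $w_n$ are indicators, $\hat R_n$ is the ordinary ratio estimator.

**Theorem 1.** *Consider a recurrent expanding sampler, and let $f,g\in L^1(\pi)$ with $\pi(g)\neq0$.*

*(i) $\hat R_n\to R$ in probability.*

*(ii) If $f$ and $g$ are local, then almost surely $|\Lambda_n(g)|\to\infty$ and*
$$\hat R_n-R=O\big(|\Lambda_n(g)|^{-1/2}\log|\Lambda_n(g)|\big).$$

*The unweighted ratio $\sum_{t\le n}f(X_t)/\sum_{t\le n}g(X_t)$ also converges to $R$, in probability in case (i) and almost surely in case (ii).*

The next theorem gives the second order behavior. Write $\mathcal E=\sup_n\mathcal E_n$.

**Theorem 2.** *Consider a recurrent expanding sampler. Let $f,g$ be local, with $g\ge0$ and $\pi(g)>0$. Put $k=f-Rg$ and*
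$$\Gamma=\sup_{h\text{ bounded}}\{2\pi(kh)-\mathcal E(h)\},\qquad \sigma^2=2\Gamma-\pi(k^2). \tag{2.1}$$
*Then $0\le\sigma^2<\infty$ and*
$$\sqrt{\Lambda_n(g)}\,(\hat R_n-R)\xrightarrow{d}N\big(0,\sigma^2/\pi(g)\big).$$

No limit law for $\Lambda_n(g)$ is assumed. The proof shows that the normal variable is asymptotically independent of the rescaled denominator. This gives error bars without identifying regeneration times.

**Corollary 1.** *In Theorem 2, suppose $\sigma^2>0$. Make a fixed number $m\ge2$ of iid runs, indexed by $i$, and put*
$$\bar R=\frac{\sum_i\Lambda_n^{(i)}(f)}{\sum_i\Lambda_n^{(i)}(g)},\qquad \hat s^2=\frac1{m-1}\sum_i\Lambda_n^{(i)}(g)\,(\hat R_n^{(i)}-\bar R)^2 .$$
*Then $(\sum_i\Lambda_n^{(i)}(g))^{1/2}(\bar R-R)/\hat s$ converges in law to Student's $t$ with $m-1$ degrees of freedom.*

**Remark 1.** Formula (2.1) has the variational form associated with Kipnis and Varadhan [11]. It depends only on the limiting Dirichlet form, but it need not equal the autocovariance series of the limiting kernel. In Example 1, let $Q$ be simple random walk on the 3-regular tree, let $\pi$ be counting measure, and let $k=1_{\{x\}}-1_{\{y\}}$ for neighbors $x,y$. Then $\Gamma=\sup_z(2z-z^2/3)=3$, so $\sigma^2=4$. The Green function of $Q$ equals 2 on the diagonal and 1 at neighbors, so $\pi(k^2)+2\sum_{j\ge1}\pi(kQ^jk)=2$.

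We now turn to the schedule. Put $H_n=\sum_{t=0}^n1/\pi_t(S)$, with $1/\infty=0$.

**Theorem 3.** *Let $(\pi_n)$ be as in (E1).*

*(i) If $H_n\to\infty$, every expanding sampler with these measures is recurrent, so Theorems 1 and 2 apply. For local $f,g$ with $\pi(g)\ne0$, we have $\hat R_n-R=O_P(H_n^{-1/2})$.*

*(ii) If all $\pi_n$ are finite and $H_n$ is bounded, the exact sampler of Example 3 is not recurrent, and $\hat R_n$ is inconsistent for some local $f,g$.*

In contrast with the homogeneous case, Theorem 1(i) cannot be strengthened to almost sure convergence.

**Theorem 4.** *There are an expanding sampler on a countable space, with indicator weights and $H_n\to\infty$, a bounded integrable $f\ge0$, and a local $g\geq 0$ with $\pi(g)=1$, such that $\limsup_n\hat R_n=\infty$ almost surely.*

**Remark 2.** Replication restores strong consistency. Under the assumptions of Theorem 1(i), the median of $\lceil\log^2n\rceil$ independent copies of $\hat R_n$ converges almost surely to $R$, by Hoeffding's inequality and the Borel–Cantelli lemma.

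## 3. Algorithms and examples

The following algorithm extends Algorithm II of [2] to every dimension. Let $f$ be Lebesgue integrable on $\mathbb R^d$ and let $K=[-1/2,1/2]^d$.

**Algorithm I:**

1. Choose centered cubes $D_n$ with volumes $1\le v_n\uparrow\infty$ and $\sum1/v_n=\infty$. Draw $X_0$ uniformly from $K$.
2. At time $n$, add an increment uniform on $K$. Reject the move if it leaves $D_n$.
3. Estimate $\int f\,dx$ by $\sum_{t\le n}f(X_t)/\sum_{t\le n}1_K(X_t)$.

The estimator is consistent in probability. For bounded $f$ of compact support, its error is $O_P((v_n/n)^{1/2})$. For comparison, the walk on $\mathbb Z$ used in Algorithm III of [2] has only of order $\sqrt n$ regenerations, which corresponds to an error of order $n^{-1/4}$. A slowly growing $v_n$ improves the asymptotic rate, but it postpones the time at which $D_n$ covers the support of $f$.

For an improper posterior, whose full conditionals may all be proper [9], Example 2 gives a second algorithm.

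**Algorithm II:**

1. Choose finite measures $\pi_n=w_n\pi\uparrow\pi$ as in Example 2, satisfying (1.1).
2. Starting from a density, make one random scan Gibbs step for $\pi_n$ at time $n$.
3. Report $\hat R_n$. For local functions, use Corollary 1 to assess the error.

Consider the density $e^{-xy}$ on $(0,\infty)^2$, studied in [2, 4]. Restricting it to $(0,n+1)^2$ gives $\pi_n(S)\sim2\log n$. Algorithm II is then consistent in probability for all integrable functions, and its error is $O_P(\sqrt{\log n/n})$ for local ones.

Next suppose that a positive continuous posterior density on $\mathbb R^d$ is invariant under translation along a $q$-dimensional subspace, $q\geq 1$, and integrable over its orthogonal complement. The vague normal factor $w_n(\theta)=\exp(-|\theta|^2/2\tau_n^2)$ gives $\pi_n(S)=O(\tau_n^q)$. Thus any $\tau_n\uparrow\infty$ with $\tau_n=O(n^{1/q})$ is a valid schedule, however slowly the Gibbs sampler mixes.

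## 4. Concluding remarks

For expanding samplers, a schedule that gives consistency and a central limit theorem can be chosen from the masses $\pi_n(S)$ alone. The constants in our error bounds still depend on the sampler. The central limit theorem is proved for local functions, and an extension would have to account for the part of the integral not yet reached. We have not treated nonreversible scans or schedules that depend on the output.

## Appendix A: An energy identity and its consequences

Write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the inner product and norm of $L^2(\pi_t)$. For bounded $u,h$ with $u\in L^1(\pi_t)$, reversibility gives
$$(u\pi_t)P_t=(P_tu)\pi_t,\qquad \mathcal E_t(u,h)=\langle u,(I-P_t)h\rangle_t .$$
Put $\mathcal E_{-1}=0$ and $\Delta\mathcal E_t=\mathcal E_t-\mathcal E_{t-1}$. By (E2), this is a nonnegative quadratic form on the bounded functions with finite $\mathcal E_t$.

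### A.1. A reduction

Call an initial law *regular* if its $\pi_0$-density is local. Every allowed initial law is a total variation limit of regular ones. It therefore suffices to prove Theorems 1, 2, 3(i) and Corollary 1 for regular laws.

Fix a regular law $\mu$. Choose $B=B_j$ containing its support and those of the local functions under consideration, and take $s$ from (E3). Put
$$\rho=1_B/\pi(B),\qquad \bar h=\pi(\rho h),\qquad \|h\|_B^2=\pi(1_Bh^2).$$
By (E3), both $\|h-\bar h\|_B$ and $|\mu(h)-\bar h|$ are at most $C\mathcal E_s(h)^{1/2}$. The $\pi_t$-density $p_t$ of $X_t$ is bounded, because $w_{t+1}p_{t+1}=w_tP_tp_t$. Hence
$$|Eh(X_s)-\mu(h)|=\Big|\sum_{t<s}\mathcal E_t(p_t,h)\Big|\le C\mathcal E_s(h)^{1/2}.$$

Discard the first $s$ steps and renumber time. This changes each $\Lambda_n(f)$, and $H_n$, by a finite amount. We may thus assume that $\delta:=\inf_Bw_0>0$, that the initial law $\mu_0$ has a bounded $\pi_0$-density, and that
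$$\|h-\bar h\|_B+|\mu_0(h)-\bar h|\le C\mathcal E_0(h)^{1/2}\quad\text{for bounded }h. \tag{A.1}$$
All lemmas below refer to this setting. Put $A_n=\Lambda_n(\rho)$ and $a_n=EA_n$.

### A.2. The identity

Let $u=(u_0,\dots,u_n)$ be bounded functions with $u_t\in L^1(\pi_t)$. Write $U_t=\sum_{r\le t}u_r$ and $W_t=\sum_{r=t}^nu_r$, and define
$$\mathcal D(u)=\sum_{t=0}^n\langle u_t,(I+P_t)u_t\rangle_t+\sum_{t=0}^n\Delta\mathcal E_t(W_t).$$
Every term is a nonnegative quadratic form in $u$. In particular $\mathcal E_0(U_n)\le\mathcal D(u)$. The use of the tail sums $W_t$ follows a classical uniqueness argument for evolution equations; see [7, Section 7.2].

**Lemma 1.** *(i) Suppose that signed measures $\ell_t$ satisfy, for all bounded $h$ and $t\le n$,*
$$\langle u_t,h\rangle_t+\sum_{r<t}\mathcal E_r(u_r,h)=\ell_t(h). \tag{A.2}$$
*Then $\mathcal D(u)=2\sum_{t\le n}\ell_t(u_t)$.*

*(ii) For every $u$ and $s\le n$,*
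$$\mathcal E_s(W_s)^{1/2}\le\mathcal D(u)^{1/2}+\sqrt{2s}\sum_{t<s}\|u_t\|_t.$$

*Proof.* Take $h=u_t$ in (A.2) and sum over $t$. The double sum satisfies
$$2\sum_r\mathcal E_r(u_r,W_{r+1})=\sum_r\big[\mathcal E_r(W_r)-\mathcal E_r(W_{r+1})-\mathcal E_r(u_r)\big]=\sum_r\big[\Delta\mathcal E_r(W_r)-\mathcal E_r(u_r)\big].$$
Since $2\|u_t\|_t^2-\mathcal E_t(u_t)=\langle u_t,(I+P_t)u_t\rangle_t$, this proves (i).

For (ii), write $\mathcal E_s(W_s)=\sum_{r\le s}\Delta\mathcal E_r(W_s)$ and $W_s=W_r-\sum_{r\le t<s}u_t$. Apply Minkowski's inequality, using $\Delta\mathcal E_r(h)\le2\|h\|_r^2$ and $\|u_t\|_r\le\|u_t\|_t$ for $r\le t$. □

### A.3. Weighted densities

For an integrable $V\ge-(\delta/2)1_B$, put
$$Z_t=\prod_{r=0}^t\Big(1+\frac{V(X_r)}{w_r(X_r)}\Big)^{-1},\qquad Z_{-1}=1.$$
Let $u_t$ be the $\pi_t$-density of $E[Z_t;X_t\in\cdot\,]$, set to zero where $w_t=0$. We call $u$ the *solution with potential $V$*.

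The measure $E[Z_{t-1};X_t\in\cdot\,]$ equals $(w_t+V)u_t\pi$. It also equals $\mu_0$ when $t=0$, and $(P_{t-1}u_{t-1})\pi_{t-1}$ otherwise. Hence $\sup u_t$ and $\pi_t(u_t)$ are at most $C2^t$, uniformly in $V$. Summing this recursion shows that (A.2) holds with
$$\ell_t=\mu_0-VU_t\,\pi. \tag{A.3}$$
Taking $h=1$ gives the first identity below. Lemma 1(i) and $2\sum U_tu_t=U_n^2+\sum u_t^2$ give the second:
$$EZ_n=1-\pi(VU_n), \tag{A.4}$$
$$\mathcal D(u)+\pi(VU_n^2)+\sum_{t\le n}\pi(Vu_t^2)=2\mu_0(U_n). \tag{A.5}$$

Fix a bounded $k$ that vanishes off $B$ and has $\pi(k)=0$. By (A.1),
$$|\pi(kh^2)|=|\pi(k(h-\bar h)(h+\bar h))|\le C\,\mathcal E_0(h)^{1/2}\pi(\rho h^2)^{1/2}.$$
So there is $c>0$ such that, whenever $0<\lambda\le1$ and $\eta^2\le c\lambda$, we have $|\eta k|\le\delta/2$ and
$$|\eta\,\pi(kh^2)|\le\tfrac12\mathcal E_0(h)+\tfrac\lambda2\pi(\rho h^2). \tag{A.6}$$
For such $\lambda,\eta$, call the potential $\lambda\rho-\eta k$ *admissible*. Constants below do not depend on $n$, $\lambda$, $\eta$ or $F$.

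**Lemma 2.** *Let $V$ be admissible, or let $V=\lambda(\rho+F)$ with $0<\lambda\le1$ and $0\le F\in L^1(\pi)$. For every $n$,*
$$\mathcal D(u)+\bar U_n+\mu_0(U_n)+\|U_n-\bar U_n\|_B^2\le C/\lambda,\qquad EZ_n+\bar u_n\le C.$$

*Proof.* Any nonnegative sequence satisfies $\mathcal D(u)\ge\mathcal E_0(U_n)+\sum\|u_t\|_t^2$. Together with (A.6) and $V\ge-w_t/2$, this gives, for any such sequence,
$$\mathcal D(u)+\pi(VU_n^2)+\sum_t\pi(Vu_t^2)\ge\tfrac12\mathcal D(u)+\tfrac\lambda2\bar U_n^2. \tag{A.7}$$
For the solution with potential $V$, the left side is at most $2\bar U_n+C\mathcal D(u)^{1/2}$, by (A.5) and (A.1). Thus $\bar U_n$ and $\mathcal D(u)$ are at most $C/\lambda$, and (A.1) completes the first bound.

If $V\ge0$, then $EZ_n\le1$. In the admissible case, (A.4) gives $EZ_n\le1+|\eta\,\pi(k(U_n-\bar U_n))|\le C$. Finally, $\bar u_n\le EZ_n/(\delta\pi(B))$. □

**Lemma 3.** *We have $a_n\ge H_n/2-C$. If $a_n\ge1$ and $0<\lambda\le1$, then*
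$$Ee^{-\lambda A_n}\le C(\lambda a_n)^{-1/2}. \tag{A.8}$$
*Consequently, if $a_n\to\infty$, then $A_n\to\infty$ almost surely, and both $A_n/a_n$ and $a_n/A_n$ are $O_P(1)$.*

*Proof.* Let $u$ have potential zero, so that $\bar U_n=a_n$. By (A.5) and (A.1),
$$|\mathcal D(u)-2a_n|\le C\mathcal D(u)^{1/2}.$$
Hence $\mathcal D(u)\le4a_n+C$. Also $\langle u_t,(I+P_t)u_t\rangle_t\ge2/\pi_t(S)$. When $\pi_t$ is finite, this follows by projecting $u_t$ onto the constants, since $I+P_t$ is nonnegative and $\pi_t(u_t)=1$. Thus $\mathcal D(u)\ge2H_n$, proving the first assertion.

Now suppose $a_n\ge1$, and let $u'$ have potential $\lambda\rho$. The difference $d=u-u'$ satisfies (A.2) with $\ell_t=\lambda\rho U_t'\pi$. Since $d_t\le u_t$ and $0\le U'_t\le U_n'$,
$$\mathcal D(d)\le2\lambda\,\pi(\rho U_n'U_n)\le2\lambda\bar U_n'a_n+C\sqrt{\lambda a_n}=2(1-EZ_n')a_n+C\sqrt{\lambda a_n}.$$
Here we used (A.1), Lemma 2 and (A.4). On the other hand, Cauchy–Schwarz for $\mathcal D$ gives
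$$\mathcal D(d)\ge\mathcal D(u)-2\sqrt{\mathcal D(u)\mathcal D(u')}\ge2a_n-C\sqrt{a_n/\lambda}.$$
Compare the two bounds and use $Z_n'\ge e^{-\lambda A_n}$ to obtain (A.8).

If $a_n\to\infty$, taking $\lambda=1$ shows that the increasing sequence $A_n$ diverges almost surely. Taking $\lambda=1/(\epsilon a_n)$ gives $P(A_n\le\epsilon a_n)\le C\sqrt\epsilon$ for large $n$. Markov's inequality bounds the upper tail. □

The next estimate replaces the maximal inequality of the homogeneous theory. It is obtained by placing the integrand itself in the potential.

**Lemma 4.** *If $a_n\ge1$, $L>0$ and $0\le F\in L^1(\pi)$, then*
$$P\big(\Lambda_n(F)>a_n,\ A_n\le La_n\big)\le Ce^L\pi(F)^{1/2}.$$

*Proof.* Take $V=\lambda(\rho+F)$ with $\lambda=1/a_n$. By (A.5) and Lemma 2, $\lambda\pi(FU_n^2)\le C/\lambda$. Put $x_t=\lambda F(X_t)/w_t(X_t)$. Cauchy–Schwarz gives
$$E\sum_{t\le n}x_tZ_t=\lambda\pi(FU_n)\le C\pi(F)^{1/2}.$$
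Pathwise,
$$\sum_{t\le n}x_tZ_t\ge e^{-\lambda A_n}\sum_{t\le n}x_t\prod_{r\le t}(1+x_r)^{-1}=e^{-\lambda A_n}\Big(1-\prod_{r\le n}(1+x_r)^{-1}\Big).$$
On the event in question, this is at least $e^{-L}/2$. □

## Appendix B: Proof of results

We first check that recurrence gives $a_n\to\infty$ for every regular initial law $\mu$, once $B$ is large enough. By approximation, some regular law $\mu'$ gives positive probability to infinitely many visits to some $B_j$. Let $B$ contain $B_j$ and both supports. Under $(\mu+\mu')/2$ we have $a_n\to\infty$, so Lemma 3 gives $A_n\to\infty$ almost surely. The same then holds under $\mu$. Thus Lemma 3 applies in full in the next three proofs.

*Proof of Theorem 1.* Let $f$ be bounded and vanish off $B$, and put $k=f-\pi(f)\rho$. For an integer $m\ge1$, use the admissible potentials with $\lambda=1/m$ and $\eta=\pm\sqrt{c/m}$. Since $\log(1+x)\le x$,
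$$Z_t\ge\exp\{\eta\Lambda_t(k)-A_t/m\}.$$
By Lemma 2, $E\sum_{t\ge0}1_B(X_t)Z_t\le Cm$. The sum $\Lambda_t(k)$ changes only during visits to $B$. Therefore
$$P\big(A_t\le m\text{ and }|\Lambda_t(k)|>3\sqrt{m/c}\,\log m\text{ for some }t\big)\le Cm^{-2}.$$
The Borel–Cantelli lemma gives
$$\Lambda_n(f)=\pi(f)A_n+O(\sqrt{A_n}\log A_n)\quad\text{a.s.}$$
Applying this also to $g$ proves (ii). In particular, by (ii) with a larger set in place of $B$ and with $g=\rho$, we have $\Lambda_n(f)/A_n\to\pi(f)$ almost surely for every local $f$.

Now let $f\in L^1(\pi)$, let $f'$ be local, and put $F=|f-f'|$. Lemma 3, and Lemma 4 applied to $LF/\epsilon$, give for $L\ge1$
$$\limsup_nP(\Lambda_n(F)>\epsilon A_n)\le CL^{-1/2}+Ce^L\big(L\pi(F)/\epsilon\big)^{1/2}.$$
Choose $L$ large and then $f'$ close to $f$ in $L^1(\pi)$. It follows that $\Lambda_n(f)/A_n\to\pi(f)$ in probability, proving (i).

Finally, for $f\ge0$ and fixed $s\le n$,
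$$\Lambda_n(fw_s)-\Lambda_s(f)\le\sum_{t\le n}f(X_t)\le\Lambda_n(f).$$
Divide by $A_n$, let $n\to\infty$, and use $\pi(fw_s)\uparrow\pi(f)$. This proves the assertions about unweighted sums. □

*Proof of Theorem 2.* Let $k$ be any bounded function that vanishes off $B$ and has $\pi(k)=0$. By (A.1), $\Gamma<\infty$. Taking $h=k/2$ in (2.1) and using $\mathcal E(h)\le2\pi(h^2)$ shows that $\sigma^2\ge0$.

Write $a=a_n$. Fix $\beta>0$ and $\alpha$ with $\alpha^2<c\beta/2$, and set
$$V'=\frac\beta a\rho,\qquad \tilde V=\frac{\alpha^2\Gamma}a\rho-\frac\alpha{\sqrt a}k,\qquad V=V'+\tilde V.$$
For large $n$, the potentials $V'$, $V$ and $2V$ are admissible. Let $u,u'$ be the solutions with potentials $V,V'$, and put $d=u-u'$ and $D_t=U_t-U_t'$. We shall prove
$$EZ_n-EZ_n'\to0. \tag{B.1}$$
The method is to bound $\mathcal D(d)$ from above and below, with leading terms that cancel.

*Step 1: the upper bound.* Lemma 6 in Appendix C, applied to both solutions, gives uniformly in $t$
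$$\pi(kD_t)=\frac{\alpha\Gamma}{\sqrt a}\bar U_t+o(\sqrt a),\qquad \pi(\tilde VU_t)=o(1). \tag{B.2}$$
The sequence $d$ satisfies (A.2) with $\ell_t=-(V'D_t+\tilde VU_t)\pi$. Lemma 1(i) therefore gives
$$\mathcal D(d)+\frac\beta a\pi(\rho D_n^2)\le-2\sum_{t\le n}\pi(\tilde VU_td_t). \tag{B.3}$$
Split the product as
$$U_td_t=\bar U_t(d_t-\bar d_t)+\bar d_tU_t+(U_t-\bar U_t)(d_t-\bar d_t).$$
The third term contributes $o(a)$ to (B.3), by Lemma 7 and $\sup|\tilde V|=O(a^{-1/2})$. The second contributes $o(a)$, by (B.2) and $\sum|\bar d_t|\le Ca$.

The first term contributes $2\alpha a^{-1/2}\sum\bar U_t\pi(kd_t)$. The sequence $\bar U_t$ is increasing and bounded by $Ca$, so summation by parts and (B.2) give
$$\sum_{t\le n}\bar U_t\pi(kd_t)=\frac{\alpha\Gamma}{\sqrt a}\sum_{t\le n}\bar U_t\bar u_t+o(a^{3/2})=\frac{\alpha\Gamma}{2\sqrt a}\bar U_n^2+o(a^{3/2}).$$
The last equality uses $\sum\bar u_t^2\le Ca$. With $\theta=\alpha\bar U_n/\sqrt a=O(\sqrt a)$, we obtain
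$$\mathcal D(d)+\frac\beta a\pi(\rho D_n^2)\le\theta^2\Gamma+o(a). \tag{B.4}$$

*Step 2: the lower bound.* Define $\Gamma_s$ as in (2.1), with $\mathcal E_s$ in place of $\mathcal E$. Fix $s$ and let $W=\sum_{t=s}^nd_t$. By (B.2), $\pi(kW)=\theta\Gamma+o(\sqrt a)$. The definition of $\Gamma_s$ yields
$$\mathcal E_s(W)\ge2\theta\pi(kW)-\theta^2\Gamma_s=\theta^2(2\Gamma-\Gamma_s)+o(a).$$
Lemma 1(ii) and $\mathcal D(d)=O(a)$ give $\mathcal E_s(W)\le\mathcal D(d)+O(\sqrt a)$. Since $\Gamma_s\downarrow\Gamma$ by Lemma 5, it follows that $\mathcal D(d)\ge\theta^2\Gamma-o(a)$.

Comparison with (B.4) shows that $\pi(\rho D_n^2)=o(a^2)$, and hence $\bar D_n=o(a)$. By (A.4) and (B.2),
$$EZ_n-EZ_n'=-\beta\bar D_n/a-\pi(\tilde VU_n)\to0.$$
This proves (B.1).

*Step 3: the limit law.* Put $K_n=\Lambda_n(k)/\sqrt a$ and $G_n=A_n/a$. We have
$$Z_n\ge\exp\{\alpha K_n-(\beta+\alpha^2\Gamma)G_n\},\qquad EZ_n\le C,$$
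for both signs of $\alpha$. Thus $(K_n,G_n)$ is tight. Let $(K,G)$ be a subsequential limit in law. By Lemma 3, $G>0$ almost surely.

For each fixed $s$, the sum $\sum_{t\le n}k(X_t)^2/w_t(X_t)^2$ lies between $\Lambda_n(k^2)$ and $\Lambda_n(k^2/w_s)+O(1)$. By Theorem 1 and dominated convergence, it equals $(\pi(k^2)+o(1))A_n$ almost surely. A second order expansion of the logarithm, with remainder $O(a^{-3/2}A_n)$, now gives
$$\log Z_n=\alpha K_n-(\beta+\alpha^2\sigma^2/2)G_n+o_P(1),\qquad \log Z_n'=-\beta G_n+o_P(1).$$
Since $(1+x)^2\ge1+2x$, the variable $Z_n^2$ is at most the product associated with $2V$. Hence $EZ_n^2\le C$. Also $Z_n'\le1$. We may therefore pass to the limit in (B.1):
$$E\exp\{\alpha K-(\beta+\alpha^2\sigma^2/2)G\}=Ee^{-\beta G}.$$

Let $N$ be standard normal and independent of $G$. The Laplace transforms of $(K,G)$ and $(\sigma\sqrt G\,N,G)$ are finite and equal on a nonempty open set. Consequently
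$$(K,G)\overset d=(\sigma\sqrt G\,N,G). \tag{B.5}$$
This holds for every subsequential limit, so $\Lambda_n(k)/\sqrt{A_n}$ converges in law to $N(0,\sigma^2)$. The theorem follows from $\hat R_n-R=\Lambda_n(k)/\Lambda_n(g)$ and $\Lambda_n(g)/A_n\to\pi(g)$. □

*Proof of Corollary 1.* Take a subsequence along which (B.5) holds. The pairs $(\sqrt{a_n}(\hat R_n^{(i)}-R),\Lambda_n^{(i)}(g)/a_n)$ converge jointly to independent pairs
$$\Big(\frac{\sigma N_i}{\pi(g)\sqrt{G_i}},\ \pi(g)G_i\Big).$$
Given the $G_i$, the first coordinates are independent centered normal variables with variances inversely proportional to the second coordinates. The statistic in the corollary converges to their weighted least squares $t$ statistic, whose conditional law is $t_{m-1}$. □

*Proof of Theorem 3.* If $H_n\to\infty$, Lemma 3 gives $a_n\to\infty$ and recurrence. Step 3 above gives $\Lambda_n(f-Rg)=O_P(\sqrt{a_n})$. Since $\Lambda_n(g)/A_n\to\pi(g)$ and $a_n/A_n=O_P(1)$, the error is $O_P(a_n^{-1/2})=O_P(H_n^{-1/2})$.

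For (ii), $P(X_{t+1}\in B_j)\le\pi(B_j)/\pi_t(S)$ is summable, so every $B_j$ is visited finitely often. Here $\pi(S)=\infty$, so we can take $f,g$ to be local indicators of two disjoint sets of positive measure. The estimator is then eventually constant. For large $t$, the variable $X_t$ is independent of all the others and belongs to either set with positive probability. Given the other variables, these two alternatives cannot both produce the final value $R\in(0,\infty)$. □

*Proof of Theorem 4.* The space consists of a point $o$, with $\pi(o)=1$, and a sequence of finite groups of states. Group $j$ has states $y_1,\dots,y_m,z,x$, where $m=m_j=\lceil j\log^2(j+2)\rceil$. Their masses are
$$\pi(y_i)=L_i\ge2,\qquad \pi(z)=m+1,\qquad \pi(x)=1.$$
Stage $j$ occupies a time interval $[T_j,T_{j+1})$, with $T_1=0$. During this stage, $w_t$ is the indicator of $o$ and the first $j$ groups. The chain starts at $o$, moves from $p$ to $q\ne p$ with probability $c_t(p,q)/\pi(p)$, and otherwise holds. The conductances $c_t$ are symmetric, and an edge keeps its conductance once opened. Thus (E1) and (E2) hold.

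Put $N=2^j(T_j+1)$ and $\epsilon=1/(mN)$. At time $T_j$, open the edges $oy_i$ and $zx$, each with conductance $\epsilon$. The edges $y_iz$ will be opened later with conductance 1. The total conductance at any state never exceeds its mass.

The earlier network is finite and connected, so the chain eventually enters some $y_i$. The number of visits to $o$ from time $T_j$ until then is geometric with mean $N$. The index $i$ is uniform, and independent of this number and of the entry time. Choose $t_0>T_j$ so that, from every earlier state, with probability at least $1/3$ entry occurs by time $t_0$ after at most $2N$ visits to $o$.

For $i=1,\dots,m$ in turn, make the following choices.

1. Choose $L_i$ with $(1-\epsilon/L_i)^{t_{i-1}}\ge1/2$. A chain that enters $y_i$ by time $t_0$ then remains there until $t_{i-1}$ with probability at least $1/2$.
2. Open $y_iz$ at time $t_{i-1}$. In the resulting network, the first move from $y_i$ is to $z$ with probability at least $1/2$. From $z$, the probability of reaching $x$ before $o$ is
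$$\frac{\epsilon}{\epsilon+i\epsilon/(1+\epsilon)}\ge\frac1{i+1}.$$
3. Choose $t_i>t_{i-1}$ so that, from $y_i$ at time $t_{i-1}$, the chain reaches $x$ before $o$ and by time $t_i$ with probability at least $1/(4(i+1))$. This choice does not involve $L_{i+1},\dots,L_m$.

On reaching $x$, the chain spends at least $1/(2\epsilon)$ consecutive times there with probability at least $1/2$. Choose $T_{j+1}\ge t_m+1/\epsilon+\pi_{T_j}(S)$. Each stage then adds at least 1 to $H_n$. The network is connected at the end of each stage, so (E3) holds.

Given the past at time $T_j$, the chain follows this course for some $i$ with probability at least
$$\frac1{48m}\sum_{i=1}^m\frac1{i+1}.$$
These bounds are of order $1/(j\log j)$ and have infinite sum. By the conditional Borel–Cantelli lemma, this happens in infinitely many stages almost surely.

Let $g=1_{\{o\}}$. Put $f(x)=\sqrt{\log m_j}/m_j$ at the state $x$ of group $j$, and $f=0$ elsewhere. Then $f$ is bounded and integrable. In each successful stage there is a time $n$ with $\Lambda_n(g)\le3N$ and $\Lambda_n(f)\ge f(x)/(2\epsilon)$. At that time $\hat R_n\ge\sqrt{\log m_j}/6$. □

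## Appendix C: Some technical results

Throughout this appendix, $k$ is bounded, vanishes off $B$, and has $\pi(k)=0$. Write $J_s(h)=2\pi(kh)-\mathcal E_s(h)$, so that $\Gamma_s$ is the supremum of $J_s$ over bounded functions.

**Lemma 5.** $\Gamma_s\downarrow\Gamma$.

*Proof.* The numbers $\Gamma_s$ are finite by (A.1), and they decrease to some $\Gamma_*\ge\Gamma$. Choose bounded $h_s$ with $\bar h_s=0$ and $J_s(h_s)\ge\Gamma_*-1/s$. Since $|\pi(kh_s)|\le C\mathcal E_s(h_s)^{1/2}$, the energies $\mathcal E_s(h_s)$ are bounded.

By (E3), the sequence $(h_s)$ is bounded in $L^2(1_{B_j}\pi)$ for each $j$. It is therefore bounded in $L^2(\pi')$, where $\pi'=\sum_jc_j1_{B_j}\pi$ for suitable $c_j>0$. By weak compactness and Mazur's lemma, convex combinations of its tails converge to some $h$ in $L^2(\pi')$ and almost everywhere.

For $s\ge r$ we have $J_r(h_s)\ge\Gamma_*-1/s$. Concavity and Fatou's lemma give $J_r(h)\ge\Gamma_*$ for every $r$. Thus $2\pi(kh)-\mathcal E(h)\ge\Gamma_*$. Truncating $h$ at $\pm M$ does not increase $\mathcal E(h)$, and letting $M\to\infty$ gives $\Gamma\ge\Gamma_*$. □

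In the next two lemmas, potentials are admissible and have the form
$$V=\frac\gamma a\rho-\frac\alpha{\sqrt a}k, \tag{C.1}$$
where $\gamma>0$ and $\alpha$ are fixed and $a\to\infty$.

**Lemma 6.** *Uniformly in $n\ge0$, the solution with potential (C.1) satisfies*
$$\pi(kU_n)=\alpha\Gamma\,\bar U_n/\sqrt a+o(\sqrt a).$$

*Proof.* Fix $\epsilon\in(0,1)$. Choose a bounded $v$ with $2\pi(kv)-\mathcal E(v)\ge\Gamma-\epsilon$, and $s$ with $\Gamma_s\le\Gamma+\epsilon$. Then
$$J_s(v)\ge\Gamma_s-2\epsilon,\qquad \mathcal E(v)-\mathcal E_s(v)\le2\epsilon.$$
Since $J_s(v+xh)\le J_s(v)+2\epsilon$ for all real $x$, every bounded $h$ with $\mathcal E_s(h)<\infty$ satisfies
$$|\pi(kh)-\mathcal E_s(v,h)|^2\le2\epsilon\,\mathcal E_s(h). \tag{C.2}$$
By (A.1), $\mathcal E_s(v)$ is bounded independently of $\epsilon$. Taking $h=v$ in (C.2) therefore gives $\pi(kv)=\Gamma+O(\sqrt\epsilon)$.

For $n<s$, both $\pi(kU_n)$ and $\bar U_n$ are $O_\epsilon(1)$. For $n\ge s$, summation by parts gives
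$$\sum_{r=s}^n\mathcal E_r(u_r,v)=\mathcal E_s(W_s,v)+\sum_{r=s+1}^n\Delta\mathcal E_r(W_r,v). \tag{C.3}$$
The last sum has absolute value at most $\sqrt{2\epsilon\mathcal D(u)}\le C\sqrt{\epsilon a}$. By (C.2) and Lemma 1(ii), the right side of (C.3) is
$$\pi(kU_n)+O(\sqrt{\epsilon a})+O_\epsilon(1).$$
For each $r$, Lemma 2 gives $|\mathcal E_r(u_r,v)|+|\langle u_r,v\rangle_r|\le C\sup|v|$. Hence (A.2) and (A.3), with $h=v$, show that the left side of (C.3) is
$$-\pi(VU_nv)+O_\epsilon(1)=\alpha\,\pi(kv)\,\bar U_n/\sqrt a+O_\epsilon(1).$$
Here we used $\bar U_n\le Ca$ and $\|U_n-\bar U_n\|_B\le C\sqrt a$. Divide by $\sqrt a$, let $a\to\infty$, and then let $\epsilon\to0$. □

**Lemma 7.** *Let $u,u'$ be solutions with two potentials of the form (C.1), possibly equal, for the same $a$. If $|\varphi|\le1_B$, then, uniformly in $n$ and $\varphi$,*
$$\Big|\sum_{t\le n}\pi\big(\varphi\,(U_t-\bar U_t)(u_t'-\bar u_t')\big)\Big|\le Ca^{1.45}.$$

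*Proof.* Give time $t$ the weight $\bar u_t+\bar u_t'$. By Lemma 2, each weight is at most $C$ and their sum is at most $Ca$. Partition $\{0,\dots,n\}$ into at most $Ca^{0.3}$ *long* intervals, each of weight at most $Ca^{0.7}$. Subdivide these into a total of at most $Ca^{0.6}$ *short* intervals, each of weight at most $Ca^{0.4}$.

Write $U_I=\sum_{t\in I}u_t$. By Lemma 2, $\|U_I-\bar U_I\|_B^2\le Ca$ for every interval $I$. We claim the stronger bound
$$\sum_{I\text{ short}}\|U_I-\bar U_I\|_B^2\le Ca^{1.3}, \tag{C.4}$$
and likewise for $u'$.

Fix a short interval $I$. Let $\tau$ be the first time in $I$ at which the chain is in $B$, with $\tau=\infty$ if there is none. For $t\le\max I$, define densities by
$$u_t^I\,\pi_t=E[Z_t;\ \tau\le t,\ X_t\in\cdot\,],\qquad e_t\,\pi=E[Z_{\tau-1};\ \tau\le t,\ X_\tau\in\cdot\,],$$
and put $e_I=e_{\max I}$. Then $u_t^I=0$ before $I$, and $u_t^I=u_t$ on $B$ for $t\in I$. The functions $e_t$ increase with $t$ and vanish off $B$.

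The recursion leading to (A.3) shows that $u^I$ satisfies (A.2) with $\ell_t=(e_t-V\sum_{r\le t}u_r^I)\pi$. By Lemma 1(i) and (A.7), $\frac12\mathcal D(u^I)\le2\pi(e_IU_I)$. Hence (A.1) gives
$$\|U_I-\bar U_I\|_B^2\le C\pi(e_IU_I).$$
Because $V$ vanishes off $B$, we have $Z_{\tau-1}=Z_{\min I-1}$ on $\{\tau<\infty\}$. Thus $\pi(e_I)\le C$. Also $e_I\le\sum_{t\in I}(w_t+V)u_t\le CU_I$.

Let $L$ be the long interval containing $I$. The set $\{U_L\le2\bar U_L\}$ contributes at most $Ca^{0.7}$ to $\pi(e_IU_I)$. These contributions sum to at most $Ca^{1.3}$. On the rest of $B$,
$$\sum_{I\subset L}e_IU_I\le CU_L^2\le4C(U_L-\bar U_L)^2 .$$
This contributes at most $Ca$ for each long interval, and so at most $Ca^{1.3}$ in total. This proves (C.4).

The sum in the lemma equals $\sum_{r\le t\le n}\pi(\varphi(u_r-\bar u_r)(u_t'-\bar u_t'))$. By Lemma 2, Cauchy–Schwarz and (C.4), pairs in different short intervals contribute at most
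$$C\sqrt a\sum_I\|U_I'-\bar U_I'\|_B\le C\sqrt a\,\big(a^{0.6}a^{1.3}\big)^{1/2}=Ca^{1.45}.$$
Since $u$ and $u'$ are nonnegative, pairs in the same short interval contribute at most
$$\sum_I\int_B(U_I+\bar U_I)(U_I'+\bar U_I')\,d\pi\le C\sum_I\big(\bar U_I^2+(\bar U_I')^2\big)+Ca^{1.3}\le Ca^{1.4}.$$
The two bounds prove the lemma. □
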